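\documentclass[a4paper,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{times}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\fin}{\hfill$\blacksquare$}

\title{\bf A short proof of uniform consistency for the bias-reduced kernel estimator of the poverty index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
\noindent\rule[2pt]{\textwidth}{0.5pt}

\noindent Ciss, Deme and Dhaker showed that their bias-reduced kernel estimator of the Foster--Greer--Thorbecke index $P(z,\alpha)$ converges almost surely, uniformly for the poverty line $z$ in a bounded interval. We give a one-page proof. Up to a negligible term, the estimator is a difference of two averages whose terms are bounded and monotone in $z$, so convergence at a fixed $z$ is enough. The argument needs no lower bound on the bandwidth, covers every $\alpha\ge0$, and gives uniform mean square consistency at once. We also correct the formula stated for the limiting variance.

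\noindent\rule[2pt]{\textwidth}{0.5pt}

\noindent\textbf{Key words and expressions:} poverty index, kernel estimator, Riemann sum, monotonicity, uniform consistency.

\section{Introduction and definition of the estimator}

Consider independent incomes $X_1,X_2,\dots\ge0$ with a common density $f$. For a poverty line $z>0$ and an aversion parameter $\alpha\ge0$, the index of Foster, Greer and Thorbecke \cite{FGT} is
\begin{equation}\label{index}
P(z,\alpha)=\int_0^z\Big(1-\frac xz\Big)^\alpha f(x)\,dx .
\end{equation}
Take a kernel $K$ and deterministic bandwidths $h=h_n>0$ tending to zero. Replacing $f$ by its Parzen--Rosenblatt estimator, and the integral by a Riemann sum of mesh $h$, gives
\begin{equation}\label{dia}
P_n(z,\alpha)=\frac1n\sum_{j=1}^n\sum_{i=0}^{[z/h]}\Big(1-\frac{ih}z\Big)^\alpha K\Big(i-\frac{X_j}h\Big),
\end{equation}
where $[\cdot]$ is the integer part and $0^0=1$. Dia \cite{Dia} studied the uniform consistency of \eqref{dia} for $\alpha=0$ and $\alpha\ge1$, and Ciss, Dia and Diakhaby \cite{CDiaD} treated $0<\alpha<1$. Baradine, Ciss and Diakhaby \cite{BCD} considered an adaptive kernel. Starting from the bias correction of Xie and Wu \cite{XW}, Ciss, Deme and Dhaker \cite{CDD} introduced
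\begin{equation}\label{est}
P_{n,b}(z,\alpha)=\frac1n\sum_{j=1}^n\sum_{i=0}^{[z/h]}\Big(1-\frac{ih}z\Big)^\alpha
\Big[K\Big(i-\frac{X_j}h\Big)-\frac{\mu h^2}2K''\Big(i-\frac{X_j}h\Big)\Big],
\end{equation}
where $\mu=\int u^2K(u)\,du$. The quantities \eqref{index}--\eqref{est} are taken to be $0$ at $z=0$.

\medskip
The main result of \cite{CDD} (Theorems 1 and 2 there) is that $P_{n,b}(\cdot,\alpha)\to P(\cdot,\alpha)$ almost surely, uniformly on bounded intervals, when $\alpha=0$ or $\alpha\ge1$ and $nh^2/\log\log n\to\infty$. Theirs is the only proof we know of. It begins with two uniform estimates of the bias, one for each of two smoothness conditions on $f$. It then integrates each term of the Riemann sum by parts and applies Kiefer's law of the iterated logarithm \cite{Kiefer}. Bounding the terms separately loses a factor $1/h$, which is the source of the bandwidth condition. Mean square consistency is obtained from a further analysis of products of two kernels.

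We bound the Riemann sum as a whole and let monotonicity supply the uniformity. One application of dominated convergence then replaces both bias estimates, Hoeffding's inequality for a single average replaces Kiefer's theorem, and mean square consistency follows from bounded convergence.

The tools are classical. Lemma \ref{lem:sum} is the usual comparison of a sum with an integral. The passage from pointwise to uniform convergence is P\'olya's argument \cite{Polya}, familiar from the Glivenko--Cantelli theorem. For the exactly integrated kernel estimator of a distribution function, uniform consistency goes back to Nadaraya \cite{Nad} and is known to need no lower bound on $h$; see also Mason and Swanepoel \cite{MS}. That estimator is a convolution of the empirical distribution function, whereas \eqref{dia} and \eqref{est} are not, and we do not use those results.

\medskip
Throughout, the kernel satisfies:
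\begin{enumerate}
\item[$(\mathbf H)$] $K$ is of class $C^2$, $K$ and $K''$ belong to $L_1(\R)$, $K''$ is bounded, $\int K=1$, and $\mu$ is finite.
\end{enumerate}
All of this is assumed in \cite[Sections 1 and 4.1]{CDD}, the finiteness of $\mu$ being needed to define \eqref{est}. We do not assume the further hypotheses $\mathbf{H_3}$--$\mathbf{H_6}$ of that paper.

\section{Main results}

A single condition on the density is needed:
\begin{enumerate}
\item[$(\mathbf C)$] $f$ is bounded, and continuous at almost every point.
\end{enumerate}
In \cite{CDD}, $f$ is bounded and is either uniformly continuous (condition $\mathbf{C_1}$) or twice differentiable almost everywhere with integrable derivatives (condition $\mathbf{C_2}$). In both cases $(\mathbf C)$ holds.

\subsection{Uniform almost sure consistency and behavior of the mean}

\begin{theo}\rm\label{th:as}
Suppose that $(\mathbf H)$ and $(\mathbf C)$ hold and that $h\to0$. For every $\alpha\ge0$ and $M>0$,
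\[
D_n:=\sup_{z\in[0,M]}|P_{n,b}(z,\alpha)-P(z,\alpha)|\longrightarrow0\qquad\text{almost surely.}
\]
\end{theo}

This contains Theorems 1 and 2 of \cite{CDD}. The proof rests on two lemmas. In the second, and from then on, $\alpha$ is fixed and $T_n^k(z)$ denotes the statistic \eqref{dia} with a function $k$ in place of $K$.

\begin{lem}\rm\label{lem:sum}
Under $(\mathbf H)$, the total variation $V(K)$ is finite, and for all $t\in\R$
\[
\sum_{i\in\Z}|K(i-t)|\le B:=\|K\|_1+V(K).
\]
\end{lem}

\begin{lem}\rm\label{lem:mean}
Under $(\mathbf C)$, if $k$ is integrable and $h\to0$, then $\E\,T_n^k(z)\to P(z,\alpha)\int k$ for each $z\ge0$.
\end{lem}

\begin{rem}\rm
The proof of Theorem \ref{th:as} also gives the same conclusion for the estimator \eqref{dia} of \cite{Dia,CDiaD}, for every $\alpha\ge0$. For that estimator it uses only that $K$ is integrable and of bounded variation, with $\int K=1$.
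\end{rem}

\subsection{Uniform mean square consistency}

\begin{theo}\rm\label{th:ms}
Under the hypotheses of Theorem \ref{th:as}, $\E D_n^2\to0$. In particular, the mean square error and the bias of $P_{n,b}(z,\alpha)$ tend to zero uniformly in $z\in[0,M]$.
\end{theo}

This contains the second assertions of Theorems 3 and 4 of \cite{CDD}. Their first assertions give a formula for the limiting variance. That formula is not needed for consistency, and it has to be corrected as follows.

\begin{theo}\rm\label{th:var}
Under the hypotheses of Theorem \ref{th:as}, for each $z>0$,
\[
n\Var P_{n,b}(z,\alpha)\longrightarrow\kappa\,P(z,2\alpha)-P(z,\alpha)^2,
\qquad\text{where }\ \kappa=\sum_{m\in\Z}\int K(u)K(u+m)\,du .
\]
Moreover $\kappa\ge1$.
\end{theo}

\begin{rem}\rm
In place of $\kappa$, the formula of \cite{CDD} has $\int K^2$, which is only the term $m=0$. The empirical estimator of the index has variance $(P(z,2\alpha)-P(z,\alpha)^2)/n$. Since $\kappa\ge1$, the limiting variance of $P_{n,b}$ is never smaller than that of the empirical estimator.
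\end{rem}

\section{An example}

The simulations of \cite{CDD} use the Gaussian kernel, a Pareto-type law, and $h=(n\log n)^{-1/2}$. Here $nh^2\to0$, so the bandwidth condition of that paper fails. Theorems \ref{th:as}--\ref{th:var} do apply: the Gaussian kernel satisfies $(\mathbf H)$, and a Pareto density, truncated or not, is bounded and has at most two jumps.

For this kernel $\int K(u)K(u+m)\,du=e^{-m^2/4}/(2\sqrt\pi)$, and Poisson summation gives $\kappa=\sum_{l\in\Z}e^{-4\pi^2l^2}$, which is within $10^{-16}$ of $1$. Let $\alpha=0$ and let $z$ be the median income. The limit in Theorem \ref{th:var} is then $\kappa/2-1/4\approx1/4$. With $\int K^2$ in place of $\kappa$ it would be $1/(4\sqrt\pi)-1/4$, which is negative.

\section{Details of the proofs}

\subsection{Decomposition of the estimator}

We take $n$ large enough that $h\le1$. For $z>0$ put $w_z(x)=(1-x/z)^\alpha$ on $[0,z]$ and $w_z(x)=0$ elsewhere, and put $w_0=0$. Then $P(z,\alpha)=\int w_zf$ and
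\[
T_n^k(z)=\frac1n\sum_{j=1}^nY_{n,j}^k(z),\qquad
Y_{n,j}^k(z)=\sum_{i\in\Z}w_z(ih)\,k\Big(i-\frac{X_j}h\Big).
\]
For each $x$, the function $z\mapsto w_z(x)$ takes values in $[0,1]$, is nondecreasing, and is continuous except possibly at $z=x$. Hence $T_n^k$ is nondecreasing when $k\ge0$, and $P(\cdot,\alpha)$ is continuous on $[0,\infty)$ by dominated convergence.

Writing $K^\pm=\max(\pm K,0)$, we have
\begin{equation}\label{dec}
P_{n,b}(z,\alpha)=T_n^{K^+}(z)-T_n^{K^-}(z)-\frac\mu2\,h^2\,T_n^{K''}(z).
\end{equation}
For $z\le M$ the sum over $i$ has at most $M/h+1$ nonzero terms, so
\begin{equation}\label{small}
h^2\,|Y_{n,j}^{K''}(z)|\le h\,(M+1)\,\|K''\|_\infty .
\end{equation}

\subsection{Proof of almost sure consistency}

\subsubsection*{Proof of Lemma \ref{lem:sum}}
For $u\in I_i=[i-t,i+1-t]$, the number $|K(i-t)|$ is at most $|K(u)|$ plus the variation of $K$ on $I_i$. Integrating over $u\in I_i$ and summing over $i$ gives the inequality. By Taylor's formula,
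\[
K'(x)=K(x+1)-K(x)-\int_0^1(1-s)K''(x+s)\,ds,
\]
so $V(K)=\|K'\|_1\le2\|K\|_1+\frac12\|K''\|_1<\infty$. \fin

\subsubsection*{Proof of Lemma \ref{lem:mean}}
The variable $i-X_1/h$ has density $u\mapsto hf(ih-uh)$. Put $x_h=h[x/h]$, which equals $ih$ on an interval of length $h$. Then
\begin{equation}\label{mean}
\E\,T_n^k(z)=\sum_{i\in\Z}h\,w_z(ih)\int k(u)f(ih-uh)\,du
=\iint k(u)\,w_z(x_h)\,f(x_h-uh)\,du\,dx .
\end{equation}
The last integrand is dominated by $\|f\|_\infty|k(u)|\mathbf 1_{[0,z+1]}(x)$. It tends to $k(u)w_z(x)f(x)$ whenever $x\notin\{0,z\}$ and $f$ is continuous at $x$. Dominated convergence gives the result. \fin

\subsubsection*{Proof of Theorem \ref{th:as}}
Let $k$ be $K^+$ or $K^-$, and put $G(z)=P(z,\alpha)\int k$. By \eqref{dec}, \eqref{small} and $\int K^+-\int K^-=1$, it suffices to show that, almost surely, $T_n^k\to G$ uniformly on $[0,M]$.

Fix $z$. By Lemma \ref{lem:sum}, $T_n^k(z)$ is an average of $n$ independent variables with values in $[0,B]$. For any such average, Hoeffding's inequality \cite[Theorem 2]{Hoeffding} states that
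\[
\mathbb P\big(|T_n^k(z)-\E\,T_n^k(z)|\ge\varepsilon\big)\le2e^{-2n\varepsilon^2/B^2}\qquad(\varepsilon>0).
\]
The right side is summable in $n$, so the Borel--Cantelli lemma and Lemma \ref{lem:mean} give $T_n^k(z)\to G(z)$ almost surely.

With probability one, this convergence holds simultaneously at the countably many points $z_{l,N}=lM/N$, where $N\ge1$ and $0\le l\le N$. Since $T_n^k$ and $G$ are nondecreasing,
\[
\sup_{[0,M]}|T_n^k-G|\le\max_{0\le l\le N}|T_n^k(z_{l,N})-G(z_{l,N})|
+\max_{1\le l\le N}\big(G(z_{l,N})-G(z_{l-1,N})\big).
\]
For fixed $N$, the first maximum tends to $0$ as $n\to\infty$. The second does not depend on $n$, and tends to $0$ as $N\to\infty$ because $G$ is uniformly continuous on $[0,M]$. \fin

\subsection{Mean square consistency and the variance}

\subsubsection*{Proof of Theorem \ref{th:ms}}
The function $P_{n,b}(\cdot,\alpha)$ is right-continuous on $(0,\infty)$, so $D_n$ equals a countable supremum and is measurable. By Lemma \ref{lem:sum} and \eqref{small},
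\[
D_n\le B+|\mu|(M+1)\|K''\|_\infty+1 .
\]
Theorem \ref{th:as} and bounded convergence give $\E D_n^2\to0$. \fin

\subsubsection*{Proof of Theorem \ref{th:var}}
Put $Y=Y_{n,1}^K(z)$. Since $|Y|\le B$, the bound \eqref{small} with $M=z$ gives
\[
n\Var P_{n,b}(z,\alpha)=\Var\Big(Y-\frac\mu2h^2Y_{n,1}^{K''}(z)\Big)=\E Y^2-(\E Y)^2+O(h).
\]
By Lemma \ref{lem:mean}, $\E Y\to P(z,\alpha)$. Expanding $Y^2$ over the pairs of indices $(i,i+m)$ and computing as in \eqref{mean}, we get
\[
\E Y^2=\sum_{m\in\Z}\iint K(u)K(u+m)\,w_z(x_h)\,w_z(x_h+mh)\,f(x_h-uh)\,du\,dx .
\]
The integrand is dominated by $\|f\|_\infty|K(u)K(u+m)|\mathbf 1_{[0,z+1]}(x)$. By Lemma \ref{lem:sum}, the integrals of these bounds have sum at most $\|f\|_\infty B\|K\|_1(z+1)$. Dominated convergence in $(m,u,x)$ therefore gives $\E Y^2\to\kappa\int w_z^2f=\kappa P(z,2\alpha)$.

Finally, $S(u)=\sum_{m\in\Z}K(u+m)$ is bounded and $1$-periodic, and $\int_0^1S=\int K=1$. By Fubini's theorem and the Cauchy--Schwarz inequality, $\kappa=\int_\R KS=\int_0^1S^2\ge1$. \fin

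\end{document}
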